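# Sharp Profit Losses of Reward Sharing and Small Contracts in Large-Scale Data Acquisition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A master earns a revenue only if at least $n_0$ of $N$ smartphone users contribute data. Duan et al. proposed that the volunteers share an announced total reward. We determine how far this mechanism can be improved when each user sends one sealed response, either choosing one of $M$ contract items or declining. We measure the additive profit loss against the optimal auction as $N\to\infty$. Costs are i.i.d. from a bounded, smooth, regular distribution, both $n_0$ and the revenue are proportional to $N$, and the project is profitable. Reward sharing loses $\Theta(\sqrt{N\log N})$. No accept-or-decline mechanism improves on this by more than a constant factor, even with personalized prices.

A second item changes the order of the loss. If all users face the same contract and play a symmetric equilibrium, the smallest loss with $M=2,3,4,5,\dots$ items has order $\log N$, $\sqrt{\log N}$, $\log\log N$, $\sqrt{\log\log N},\dots$. Reaching any fixed positive loss then takes $2\log^*N+O(1)$ items. If contracts may differ across users, two items already give a bounded loss. We find the exact leading constant of each of these losses.

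**Index Terms:** Data acquisition, reward sharing, contract theory, bounded communication, lower bounds

## 1 Introduction

A service such as a live traffic map becomes useful only after enough phones report their data. Duan, Kubo, Sugiyama, Huang, Hasegawa and Walrand [1] model this by a threshold revenue: a master earns $V$ if at least $n_0$ of $N$ users collaborate. In their mechanism the master announces a total reward, each user accepts or declines, and the volunteers split the reward if there are enough of them. For a second application, distributed computing, they let each user choose from a contract with several items.

The analysis in [1] optimizes the total reward but does not compare the resulting profit with that of other mechanisms. An optimal auction earns more, but it asks each user for his exact cost, which here measures how much he values his privacy. We therefore ask how much profit the master must give up if the responses are to stay simple, and how much each additional contract item recovers.

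We study the asymmetrically incomplete information scenario of [1] in a large market, under the assumptions of Section 2.1. The optimal profit is of order $N$, and reward sharing earns a $1-o(1)$ fraction of it, so the mechanisms are distinguished by their *additive* losses. The paper makes three contributions.

- *Limit of accept-or-decline mechanisms:* Reward sharing loses $\Theta(\sqrt{N\log N})$, and so does the best mechanism with a single item. We compute the largest possible improvement factor. For costs uniform on $[0,1]$ it is $2N/n_0$ (Theorem 1).

- *Value of each item in a common contract:* In symmetric equilibrium, the smallest loss with $2j$ items is proportional to the $j$-fold logarithm of $N$. With $2j+1$ items it is proportional to the square root of that quantity (Theorem 2). A small fixed loss $\varepsilon$ takes $2\log^*N+\Theta(\varepsilon^{-1/2})$ items (Theorem 3).

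- *Value of personalization:* Although the users are statistically identical, offering them different two-item contracts makes the loss converge to an explicit constant. No fixed number of items makes it vanish (Theorem 4).

The lower bounds allow randomized rules, mixed strategies and arbitrary payments to users who do not decline. The matching contracts have dominant strategies and never pay a collaborator less than his cost. Unlike reward sharing, they turn away surplus volunteers, and their total payment is not fixed in advance.

### 1.1 Related Work

The closest work is that of Blumrosen, Nisan and Segal [2] on single-object auctions with few messages. For a fixed number of bidders, they show that the loss decays quadratically in the number of messages and that symmetry costs a constant factor. For one-bit bids and uniform values, they obtain losses $O(1/N)$ without symmetry and $O(\log N/N)$ with it. Kos [3] characterizes optimal auctions with finitely many messages and extends the analysis to several identical objects. The quadratic law goes back to Wilson's priority classes [4].

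Our reduction to thresholds and priorities follows these papers and Myerson [5]. What we add is the sharp loss when the number of winners grows in proportion to $N$. In this regime symmetry costs an unbounded factor for every fixed $M\ge2$, and the quadratic law for common contracts starts only after about $2\log^*N$ items. We know of no earlier result of this kind for bounded-message auctions.

A safety margin of order $\sqrt{k\log k}$ is familiar from selling $k$ units at a static price [6], where the resulting rate is tight for worst-case prophet inequalities [7]. Jin and Li [8] give multiplicative guarantees for anonymous pricing in large heterogeneous markets. Theorem 1 differs in that it holds for every distribution in our class and bounds every one-item mechanism.

Two of our constructions use ideas from quantization. The ladder of thresholds in Theorem 2 resembles the tetration-spaced ranges of Mayekar and Tyagi [9]. The constant $J$ in Theorem 4, the associated threshold density and the dual function appear in the optimal unbiased one-bit code of Jiang, Gao and Cai [10], who trace the uniform case to Brady. Our contribution there is to prove that the best two-item contract is asymptotically governed by that coding problem.

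## 2 Collaborations with Finitely Many Responses

### 2.1 System Model

User $i\in\{1,\dots,N\}$ privately knows his cost $C_i=Q(U_i)$. The $U_i$ are independent and uniform on $[0,1]$, and $Q=F^{-1}$ is the quantile function of the cost distribution. Put
$$G(u)=uQ(u),\qquad g(u)=G'(u)=Q(u)+uQ'(u).$$
Thus $g(U_i)$ is the virtual cost of user $i$. We assume the following throughout.

- *Regular costs:* $Q\in C^2[0,1]$, and $Q\ge0$, $Q'>0$ and $g'>0$ on $[0,1]$.
- *Large market:* $n_0=\alpha N$ and $V=vN$, where $v$ and the rational number $\alpha\in(0,1)$ are fixed. We let $N\to\infty$ with $\alpha N$ an integer.
- *Profitable project:* $v>G(\alpha)$.

An *$M$-item mechanism* has two stages. In Stage I, the master commits to a possibly randomized rule that maps the users' responses to a set of hired users and to payments. In Stage II, the users simultaneously choose one of $M$ items or decline. A user who declines is not hired and makes or receives no payment. A hired user bears his cost, and the master earns $V$ if he hires at least $n_0$ users. Everyone is risk-neutral, and the master may select the Bayesian Nash equilibrium of Stage II.

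A mechanism is *common* if its rule treats the users symmetrically and the selected equilibrium is symmetric. A *personalized* mechanism is free of both restrictions. Models (A) and (B) of [1] are common one-item mechanisms. By *reward sharing* we mean Model (A): if $n\ge n_0$ users accept, all of them are hired and each receives $R/n$, and otherwise nobody is hired.

Let $W$ be the sum of the $n_0$ smallest virtual costs. With unrestricted responses, the optimal expected profit is $\mathrm{OPT}=\mathbb E(V-W)^+$ [5]. The *loss* of a mechanism is OPT minus its expected profit. We write $L^{\rm c}_M$ and $L^{\rm p}_M$ for the infimum of the loss over common and personalized $M$-item mechanisms. We write $L^{\rm share}$ for the infimum for reward sharing, taken over $R$ and over symmetric equilibria.

We use the constants
$$\sigma^2=\alpha(1-\alpha),\qquad \kappa=\sigma^2g'(\alpha).$$
The variable $Z$ is standard normal, with density $\phi$ and distribution function $\Phi$. Logarithms are natural. We set $\ell_0=N$, $\ell_j=\log\ell_{j-1}$ and $\log^*N=\min\{j:\ell_j\le1\}$. The symbol $\sim$ means that the ratio tends to $1$. The letter $c$ denotes positive constants that depend only on $Q$, $\alpha$ and $v$.

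### 2.2 Analysis of Stage II

Consider thresholds $0=t_{i0}\le t_{i1}\le\dots\le t_{iM}\le1$ for each user $i$. Define $\hat g_i$ on each nonempty cell $(t_{i,j-1},t_{ij}]$ as the average of $g$ over that cell, and set $\hat g_i=g(1)$ above $t_{iM}$. We call $Y_i=\hat g_i(U_i)$ the *score* of user $i$. The function $\hat G_i(u)=\int_0^u\hat g_i$ is convex and piecewise linear, lies above $G$, and equals $G$ at every threshold.

Let $\hat W$ be the sum of the $n_0$ smallest scores, and define
$$\Delta=\mathbb E\hat W-\mathbb EW,\qquad p=\Pr\big(\#\{i:U_i\le t_{iM}\}<n_0\big).$$
Here $\Delta$ is the cost of coarse information and $p$ is the probability of too few volunteers.

**Proposition 1 (Reduction to Thresholds).** *The following hold, with error terms uniform in $M$ and in the thresholds.*

*(a) For any thresholds there is an $M$-item mechanism with loss at most $\Delta+Vp+o(1)$. It has dominant strategies and is ex post individually rational. It is common if all users have the same thresholds.*

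*(b) If an $M$-item mechanism has loss $L\le N^{2/3}$, then there are thresholds with $\Delta\le L+o(1)$ and $p=O((L+1)/N)$. They are the same for all users if the mechanism is common.*

Appendix A proves Proposition 1. The master's problem in Stage I is therefore to place the thresholds.

## 3 Contract Design in Stage I

### 3.1 Contract Design with One Item

**Theorem 1 (Accept or Decline).** *Let $s_N=\sigma\sqrt{N\log N}$. Under the assumptions of Section 2.1,*
$$L^{\rm share}\sim\big(Q(\alpha)+\alpha Q'(\alpha)\big)s_N,\qquad L^{\rm c}_1\sim\alpha Q'(\alpha)\,s_N,\qquad L^{\rm p}_1\sim\alpha^2Q'(\alpha)\,s_N .$$

Appendix B proves Theorem 1.

Every good one-item mechanism attracts at least about $s_N$ spare volunteers as insurance against failure. Reward sharing hires and pays all of them. A common price with rationing avoids this expense, but it must still raise everybody's price to attract them. The best personalized mechanism promises the top price to $s_N$ designated backup users and calls on few of them.

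### 3.2 Common Contract Design with Several Items

**Theorem 2 (Common Contracts).** *Under the assumptions of Section 2.1,*
$$L^{\rm c}_2\sim\frac{\kappa}{\sqrt2}\log N,\qquad L^{\rm c}_3\sim\frac{1+\sqrt2}{2}\,\phi\big(\Phi^{-1}(2-\sqrt2)\big)\,\kappa\sqrt{\log N},$$
*and for every fixed $j\ge2$,*
$$L^{\rm c}_{2j}\sim\frac\kappa2\,\ell_j,\qquad L^{\rm c}_{2j+1}\sim\frac{\kappa}{\sqrt{2\pi}}\sqrt{\ell_j}.$$

Appendix C proves Theorem 2.

With two items, a user can answer "yes", "only if needed" or "no". The middle answer identifies users who are almost indifferent, so rationing them is cheap. The window of costs that give this answer must still be wide enough to cover rare fluctuations. Each further pair of items inserts a window that is exponentially narrower, measured in standard deviations. This process reaches constant width after about $\log^*N$ steps.

**Theorem 3 (Number of Items).** *Let $M_\varepsilon(N)$ be the least $M$ with $L^{\rm c}_M\le\varepsilon$. Under the assumptions of Section 2.1, for every fixed $\varepsilon>0$,*
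$$M_\varepsilon(N)=2\log^*N+O_\varepsilon(1).$$
*Moreover, there are $c,C,\varepsilon_0>0$ such that for each $\varepsilon<\varepsilon_0$ and all sufficiently large $N$,*
$$c\,\varepsilon^{-1/2}\le M_\varepsilon(N)-2\log^*N\le C\varepsilon^{-1/2}.$$

Appendix D proves Theorem 3.

### 3.3 Personalized Contract Design

Let
$$\psi(z)=\sqrt{\Phi(z)(1-\Phi(z))},\qquad J=\int_{\mathbb R}\psi(z)\,dz\approx1.6147 .$$

**Theorem 4 (Personalized Contracts).** *Under the assumptions of Section 2.1,*
$$\lim_{N\to\infty}L^{\rm p}_2=\frac\kappa2\,(J^2-1).$$
*For every fixed $M$, $\liminf_{N\to\infty} L^{\rm p}_M>0$.*

Appendix E proves Theorem 4.

The contract gives most users a narrow middle window, which absorbs typical fluctuations. It gives a few users a wide window, which absorbs rare ones. A common contract has to offer all of these scales to every user.

The table shows the leading terms for uniform costs on $[0,1]$ and $\alpha=1/2$. These are asymptotic statements, and those with several nested logarithms should not be read as numerical estimates at practical sizes.

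| Mechanism | Leading term of the smallest loss |
|---|---|
| Reward sharing [1] | $0.5\sqrt{N\log N}$ |
| One common item | $0.25\sqrt{N\log N}$ |
| One personalized item | $0.125\sqrt{N\log N}$ |
| Two common items | $0.354\log N$ |
| Three common items | $0.235\sqrt{\log N}$ |
| Four common items | $0.25\log\log N$ |
| Two personalized items | $0.402$ |

## 4 Conclusion

In large regular markets, the loss of reward sharing is within a constant factor of the best possible with accept-or-decline responses. A larger improvement requires a third response. That response reduces the loss to order $\log N$ under a common contract, and to a constant under personalized contracts.

Several questions remain open. We have not determined the limit of $L^{\rm p}_M$ for $M\ge3$. Our proofs use bounded costs, and the backup users of Theorem 1 depend on this. Finally, the lower bounds concern sealed responses and do not cover a master who adapts later offers to earlier answers.

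## Appendix A: Proof of Proposition 1

### A.1 Order statistics

Let $B$ be the $n_0$-th smallest of $N-1$ independent uniform variables. It has the $\mathrm{Beta}(n_0,N-n_0)$ distribution, with mean $\alpha$. A user with quantile $u$ is among the $n_0$ cheapest with probability $\Pr(B>u)$. Hence, for every bounded nondecreasing function $h$,
$$\mathbb E\big[\text{sum of the $n_0$ smallest }h(U_i)\big]=N\,\mathbb E\int_0^Bh(u)\,du. \tag{1}$$

Let $Z_N=(B-\alpha)\sqrt N/\sigma$, with density $f_N$. Then
$$\Pr(|Z_N|>\log N)\le2e^{-c\log^2N},\qquad f_N(z)=(1+o(1))\phi(z)\ \text{ uniformly on }|z|\le\log N. \tag{2}$$
The first claim is Hoeffding's inequality for a binomial variable. For the second, expand the logarithm of $u^{\alpha N-1}(1-u)^{(1-\alpha)N-1}$ at $u=\alpha+\sigma z/\sqrt N$. Up to an additive constant, it equals $-z^2/2+O(\log^3N/\sqrt N)$. The first claim then fixes the normalization.

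By (1), (2) and a Taylor expansion at $\alpha$,
$$\mathbb EW=N\,\mathbb EG(B)=NG(\alpha)+\kappa/2+o(1). \tag{3}$$
Changing one $U_i$ changes $W$ or $\hat W$ by at most $g(1)$. With $\eta=(v-G(\alpha))/2$, the bounded differences inequality gives $\Pr(W>V-\eta N)\le e^{-cN}$. In particular,
$$V-\mathbb EW\le\mathrm{OPT}\le V-\mathbb EW+o(1). \tag{4}$$

### A.2 Proof of part (a)

Give user $i$ one item for each of his nonempty cells, labelled with the score of that cell. Any unused items act as declining. If at least $n_0$ users choose an item, hire the $n_0$ with the smallest scores, breaking ties by a uniformly random order. Otherwise hire nobody.

Fix the other responses and the tie-breaking order. User $i$ is then hired exactly when he chooses an item $j\le j^*$, for some $j^*\ge0$. Pay him $Q(t_{ij^*})$ in that case. He faces a take-it-or-leave-it price, so it is dominant and individually rational to report his cell, and to decline above $t_{iM}$.

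His conditional expected payment is $G(t_{ij^*})=\int_0^{t_{ij^*}}\hat g_i$. So the total expected payment equals the expected sum of the hired users' scores, which is at most $\mathbb E\hat W$. The profit is therefore at least $V(1-p)-\mathbb E\hat W$, and (4) gives the claim.

### A.3 Proof of part (b)

Given the others' strategies, each response of user $i$ has a hiring probability and an expected payment. His equilibrium payoff is therefore the maximum of $M+1$ affine functions of his cost, one of which is zero.

Away from the finitely many kinks of this maximum, all best responses have the same hiring probability $x_i(u)$. The function $x_i$ is nonincreasing and takes at most $M$ positive values. Choose thresholds so that, almost everywhere, $x_i$ is constant on each cell, positive below $t_{iM}$ and zero above it. In a common mechanism they do not depend on $i$.

The payoff at quantile $u$ is at least $\int_u^1x_iQ'$. So, if $X_i$ indicates that user $i$ is hired, his expected payment is at least
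$$\int_0^1x_i\,g=\mathbb E[X_i\,g(U_i)]=\mathbb E[X_iY_i].$$
Let $\mathcal S$ be the event that at least $n_0$ users are hired. Since $g\ge0$, the profit is at most $\mathbb E[(V-W)\mathbf 1_{\mathcal S}]$, and also at most $\mathbb E[(V-\hat W)\mathbf 1_{\mathcal S}]$.

The first of these bounds gives
$$L\ge\mathbb E[(V-W)^+\mathbf 1_{\mathcal S^c}]\ge\eta N\big(\Pr(\mathcal S^c)-e^{-cN}\big).$$
Hence $p\le\Pr(\mathcal S^c)=O((L+1)/N)$.

The second bound and (4) give
$$\Delta\le L+\mathbb E[(\hat W-V)^+\mathbf 1_{\mathcal S^c}].$$
As $\hat W\le Ng(1)$, this yields $\Delta\le O(L+1)=o(N)$. Thus $\mathbb E\hat W\le V-\eta N$ for large $N$. The bounded differences inequality now gives $\mathbb E(\hat W-V)^+=o(1)$, and so $\Delta\le L+o(1)$. ∎

## Appendix B: Proof of Theorem 1

Define
$$H(t)=G(t)-G(\alpha)-g(\alpha)(t-\alpha).$$
Then $H(t)\ge c(t-\alpha)^2$ and $H(0)=\alpha^2Q'(\alpha)$. Write $t_i=t_{i1}$. A user with $U_i\le t_i$ has score $Q(t_i)$.

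### B.1 Lower bounds

It suffices to consider mechanisms with loss $O(s_N)$. Take the thresholds from Proposition 1(b). Let $y_i\le t_i$ be the probability that $U_i\le t_i$ and that $Y_i$ is among the $n_0$ smallest scores, with ties broken by index. Then $\sum_iy_i\le n_0$.

Every other score counted in $\hat W$ equals $g(1)\ge g(\alpha)$. Therefore
$$\mathbb E\hat W\ge n_0g(\alpha)+\sum_iy_i\big(Q(t_i)-g(\alpha)\big)=NG(\alpha)+\sum_ie_i, \tag{5}$$
where, reading $0/0$ as $0$,
$$e_i=\frac{y_i}{t_i}H(t_i)+\Big(1-\frac{y_i}{t_i}\Big)H(0).$$

We have $e_i\ge\min\{H(t_i),H(0)\}\ge c(t_i-\alpha)^2$. By (3) and (5), $\sum_i(t_i-\alpha)^2=O(s_N)=o(N)$. So $\#\{i:U_i\le t_i\}$ has variance $\sum_it_i(1-t_i)\sim\sigma^2N$. The Berry–Esseen theorem gives
$$p\ge\Phi(-z)-O(N^{-1/2}),\qquad z=\frac{\sum_it_i-n_0+1}{\sqrt{\sum_it_i(1-t_i)}}.$$
Since $p=O(\sqrt{\log N/N})$, we obtain $z\ge(1-o(1))\sqrt{\log N}$. That is,
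$$\sum_it_i-n_0\ge(1-o(1))s_N. \tag{6}$$

We also have $e_i\ge H(0)(t_i-y_i)$. Summing over $i$ and using (3), (5) and (6) gives $\Delta\ge(1-o(1))\alpha^2Q'(\alpha)s_N$. This is the bound on $L_1^{\rm p}$.

For a common threshold $t$, (6) says that $t\ge\alpha+(1-o(1))s_N/N$. Hence
$$\mathbb E\hat W\ge n_0Q(t)\ge NG(\alpha)+(1-o(1))\alpha Q'(\alpha)s_N,$$
which gives the bound on $L_1^{\rm c}$.

### B.2 Upper bounds

For the common mechanism take $t=\alpha+s_N/N$. The Berry–Esseen theorem gives $p=O(N^{-1/2})$, and $\mathbb E\hat W\le n_0Q(t)+Ng(1)p$. Proposition 1(a) gives the matching bound.

For the personalized mechanism, give $m=\lceil s_N\rceil$ users the threshold $1$ and the others the threshold $t=n_0/(N-m)$. The number $S$ of volunteers in the second group has mean $n_0$ and variance $n_0(1-t)\le\sigma^2N$. So $p=\Pr(S<n_0-m)=O(N^{-1/2})$, again by Berry–Esseen. Since $t-\alpha\sim\alpha s_N/N$ and $\mathbb E(n_0-S)^+=O(\sqrt N)$,
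$$\mathbb E\hat W\le n_0Q(t)+g(1)\,\mathbb E(n_0-S)^+=NG(\alpha)+(1+o(1))\alpha^2Q'(\alpha)s_N.$$
Proposition 1(a) again gives the matching bound.

### B.3 Reward sharing

In a symmetric equilibrium with positive success probability, users accept exactly when $U_i\le t$, for some $t>0$. Let $n\sim\mathrm{Bin}(N,t)$. For $t<1$, multiplying the marginal user's indifference condition by $Nt$ gives
$$R\Pr(n\ge n_0)=Q(t)\,\mathbb E[n\mathbf 1_{\{n\ge n_0\}}].$$
Conversely, every $t\in(0,1)$ is an equilibrium for the $R$ that this equation defines. The profit equals
$$V-NG(t)-\mathbb E\big[(V-nQ(t))\mathbf 1_{\{n<n_0\}}\big]. \tag{7}$$

If the loss is $O(s_N)$, then Section B.1 shows that $t\to\alpha$ and $t\ge\alpha+(1-o(1))s_N/N$. For $t$ near $\alpha$ we have $n_0Q(t)<V$, so the expectation in (7) lies in $[0,Vp]$. By (3) and (4), the loss is at least
$$N\big(G(t)-G(\alpha)\big)-O(1)\ge(1-o(1))g(\alpha)s_N.$$
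The choice $t=\alpha+s_N/N$ attains this bound, because then $Vp=O(\sqrt N)$. ∎

## Appendix C: Proof of Theorem 2

### C.1 The loss as an interpolation error

All users have the same thresholds, which we rescale as $x_j=(t_j-\alpha)\sqrt N/\sigma$ for $1\le j\le M$. Let $x_0$ and $x_{M+1}$ be the images of $0$ and $1$. Both have absolute value at least $c_0\sqrt N$, where $c_0=\min\{\alpha,1-\alpha\}\le1/2$. By (1),
$$\Delta=\mathbb E\,d(Z_N),\qquad d(z)=N(\hat G-G)\big(\alpha+\sigma z/\sqrt N\big)\in[0,Ng(1)].$$

The function $d$ vanishes at $x_0,\dots,x_M$ and satisfies $d''=-\sigma^2g'$ away from the thresholds. So, if an interval $(a,b)\subset(x_0,x_{M+1})$ contains no threshold, then
$$d(z)\ge c_1(z-a)(b-z)\quad\text{on }(a,b),\qquad c_1=\tfrac12\sigma^2\min g'. \tag{8}$$
If $(a,b)=(x_{j-1},x_j)$ with $j\le M$, the reverse inequality holds with the constant $\frac12\sigma^2\max g'$. When $|a|,|b|\le\log N$, both constants can be replaced by $\kappa/2+o(1)$.

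The density of the $n_0$-th smallest of $N$ uniform variables is $(1-u)/(1-\alpha)$ times that of $B$. Hence
$$p=\mathbb E\Big[\frac{1-B}{1-\alpha}\mathbf 1_{\{Z_N>x_M\}}\Big]. \tag{9}$$

### C.2 Lower bounds

The next lemma shows that a small loss forces many thresholds into the tails.

**Lemma 1.** *Let $D\ge\max\{1,\Delta/c_1\}$ and $A=2\log(11D/c_0)$. Suppose that $N$ is large, $j\ge1$ and $\ell_j\ge A^2$. Then at least $j$ thresholds are $\ge\sqrt{\ell_j}-3$, and at least $j$ thresholds are $\le-(\sqrt{\ell_j}-3)$.*

*Proof.* We show by induction that $x_{M+1-r}\ge\sqrt{\ell_r}-3$ for $r=1,\dots,j$. Since $\sqrt{\ell_r}\ge A>6$, this inequality implies $x_{M+1-r}\ge c_0\sqrt{\ell_r}>0$. In particular the point is a threshold and not $x_0$.

At step $r$ we know that $x_{M+2-r}\ge b:=c_0\sqrt{\ell_{r-1}}$. For $r=1$ this holds by the choice of $c_0$. Put $a=\sqrt{\ell_r-A}-2$, so that $a\ge\sqrt{\ell_r}-3$. Then $(a+2)^2=2\log(b/(11D))$. It follows that
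$$a+2\le\min\{b/2,\log N\},\qquad \phi(a+2)=\frac{11D}{b\sqrt{2\pi}}.$$

Suppose that $x_{M+1-r}\le a$. Then $(a,b)$ contains no threshold. On $[a+1,a+2]$, inequality (8) gives $d\ge c_1b/2$, and (2) gives $f_N\ge\phi(a+2)/2$. Therefore
$$\Delta\ge\frac{11\,c_1D}{4\sqrt{2\pi}}>c_1D,$$
a contradiction. The negative side is handled in the same way, starting from $x_0$. ∎

Now fix $j\ge1$ and $M\in\{2j,2j+1\}$. We may assume that the loss is $O(\ell_j)$. Then Lemma 1 applies with $D=O(\ell_j)$, because $A=O(\log\ell_j)$.

Put $a=\sqrt{\ell_j}-3$. For $j\ge2$ put $b=a$. For $j=1$, Proposition 1(b) gives $p=O(\log N/N)$. By (2) and (9), this forces $x_M\ge b$ for some $b\sim\sqrt{2\ell_1}$. In both cases the interval $(-a,b)$ contains at most $M-2j$ thresholds.

If it contains none, then (2) and (8) give
$$\Delta\ge(\kappa/2-o(1))\,ab. \tag{10}$$
This is the required bound for even $M$, and it exceeds the required bound for odd $M$.

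Otherwise $M$ is odd and the interval contains one threshold $x$. For $|z|\le\sqrt a$, applying (8) on $(-a,x)$ and on $(x,b)$ gives
$$d(z)\ge(\kappa/2-o(1))\big[a(x-z)^++b(z-x)^+\big].$$
Moving $x$ to the nearest point of $[-\sqrt a,\sqrt a]$ does not increase the bracket for these $z$. After this move, the region $|z|>\sqrt a$ contributes $o(1)$ to the Gaussian expectation of the bracket. Consequently,
$$\Delta\ge(\kappa/2-o(1))\min_x\mathbb E\big[a(x-Z)^++b(Z-x)^+\big]. \tag{11}$$

The expectation equals $(a+b)\phi(x)+x\big((a+b)\Phi(x)-b\big)$. It is minimized where $\Phi(x)=b/(a+b)$, with value $(a+b)\phi(x)$. The ratio $b/(a+b)$ tends to $2-\sqrt2$ for $j=1$ and equals $1/2$ for $j\ge2$. This gives the stated constants.

### C.3 Upper bounds

For $M=2j$ use the *ladder* of thresholds
$$-\sqrt{\ell_1},\qquad\sqrt{2\ell_1},\qquad\pm\sqrt{\ell_r}\quad(2\le r\le j).$$
For $M=2j+1$ add the threshold $x^*$, where $x^*=\Phi^{-1}(2-\sqrt2)$ if $j=1$ and $x^*=0$ otherwise.

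By (2), the region $|z|>\log N$ contributes $o(1)$ to $\Delta$, and we ignore it from now on. By (2) and (9), both $Vp$ and the contribution of the region $z>x_M$ are
$$O\big(N\Pr(Z_N>\sqrt{2\ell_1})\big)=o(1).$$

Consider an interval between two of the points $x_0,\dots,x_M$ that lie on the same side of $0$, with absolute values $1\le y\le y'$. On it, $d(z)=O(y'(|z|-y))$. Since $\mathbb E(Z-y)^+\le\phi(y)/y^2$, the interval contributes
$$O\big(y'\phi(y)/y^2\big) \tag{12}$$
to $\Delta$. Each remaining outer cell of the ladder has $y=\sqrt{\ell_r}$ and $y'=O(\sqrt{\ell_{r-1}})$ for some $r\le j$, so it contributes $O(1/\ell_r)$.

Only the central interval $(-a,b)$ is left, where now $-a$ and $b$ are the innermost points of the ladder. For even $M$, the reverse of (8) bounds its contribution by $(\kappa/2+o(1))ab$. For odd $M$, it bounds the contribution by
$$(\kappa/2+o(1))\,\mathbb E\big[a(x^*-Z)^++b(Z-x^*)^+\big]+O(1).$$
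These bounds match (10) and (11), and Proposition 1(a) completes the proof. ∎

## Appendix D: Proof of Theorem 3

*Lower bound.* If $L^{\rm c}_M\le\varepsilon$ and $N$ is large, Proposition 1(b) gives common thresholds with $\Delta\le2\varepsilon$. Apply Lemma 1 with $D=\max\{1,2\varepsilon/c_1\}$ and with the largest $j$ such that $\ell_j\ge A^2$. This $j$ equals $\log^*N-O_\varepsilon(1)$. For $\varepsilon\le c_1/2$ we have $D=1$, so the error term does not depend on $\varepsilon$. The lemma places $2j$ thresholds outside $(-1,1)$.

Suppose that $m$ thresholds lie inside $(-1,1)$. They cut it into at most $m+1$ intervals. By (2) and (8), $\Delta$ is at least a constant times the sum of the cubes of their lengths. Thus $\Delta\ge c/(m+1)^2$, and so $m\ge c\,\varepsilon^{-1/2}-1$. Since $M\ge2j+m$, both lower bounds follow.

*Upper bound.* Take the ladder with $j=\log^*N-1$, so that $1<\ell_j\le e$. Fix an integer $m\ge2$. For $s=0,\dots,m-1$, divide each of $[s,s+1]$ and $[-s-1,-s]$ into $\lceil m2^{-s}\rceil$ equal parts. Add all endpoints of these parts as thresholds. The total number of thresholds is $2\log^*N+O(m)$.

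Let $r$ be the last index with $\ell_r\ge m^2$. For large $N$ we have $2\le r<j$. We bound $\Delta$ on three regions.

- The region $|z|\le m$ contributes $O\big(\sum_s\phi(s)4^s/m^2\big)=O(m^{-2})$.
- The region $m\le|z|\le\sqrt{\ell_r}$ contributes $O(m^{-2})$ by (12), because $\ell_{r+1}<m^2$ means that $\sqrt{\ell_r}<e^{m^2/2}$.
- The region $|z|\ge\sqrt{\ell_r}$ contributes $O\big(\sum_{s\le r}1/\ell_s\big)+o(1)$, as in Section C.3. This is $O(m^{-2})+o(1)$, because $\ell_{s-1}\ge2\ell_s$.

Also $Vp=o(1)$. So the loss is $O(m^{-2})+o(1)$, and some $m=O(1+\varepsilon^{-1/2})$ suffices. ∎

## Appendix E: Proof of Theorem 4

### E.1 Upper bound

We first show that, for any thresholds and any measurable functions $u_i:[0,1]\to[0,1]$ with $\sum_iu_i(u)=Nu$,
$$\Delta\le\mathbb E\sum_i\big[\hat G_i(u_i(B))-G(B)\big]. \tag{13}$$

Scores are nonnegative, so
$$\hat W=\int_0^\infty\big(n_0-\#\{i:Y_i\le\lambda\}\big)^+d\lambda.$$
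Hoeffding [11] proved that, among sums of $N$ independent Bernoulli variables with a given mean, the binomial maximizes the expectation of every convex function. Applying this for each $\lambda$ shows that $\mathbb E\hat W$ does not decrease if we replace the scores by $N$ independent copies of $\bar Y=\hat g_I(U)$. Here $I$ is a uniform user and $U$ is an independent uniform quantile.

By (1), the resulting expectation is $N\mathbb E\bar G(B)$, where $\bar G$ is the integrated quantile function of $\bar Y$. The value $\bar G(u)$ is the minimum of $\mathbb E[\bar Y\mathbf 1_{\mathcal A}]$ over events $\mathcal A$ of probability $u$. Choosing $\mathcal A=\{U\le u_I(u)\}$ gives $N\bar G(u)\le\sum_i\hat G_i(u_i(u))$. Together with (3), this proves (13).

*Construction.* We distribute a discretized version of the code in [10] across the users. Put $T=\log N$ and $J_N=\int_{-T}^T(\psi+T^{-2})$, so that $J_N\to J$. Choose $-T=\theta_0<\dots<\theta_N=T$ so that $\psi+T^{-2}$ has integral $J_N/N$ over each $[\theta_{i-1},\theta_i]$. Let $\rho_i$ be $0$ to the left of this interval, $1$ to its right, and linear on it. Define
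$$w_i=N(\theta_i-\theta_{i-1}),\qquad\pi_i=\mathbb E\rho_i(Z),\qquad q_i(z)=w_i\big(\rho_i(z)-\pi_i\big).$$
Note that $w_i\le J_NT^2$. Give user $i$ the thresholds
$$t_{i1}=\alpha-\frac{\sigma w_i\pi_i}{\sqrt N},\qquad t_{i2}=\alpha+\frac{\sigma w_i(1-\pi_i)}{\sqrt N}.$$

The average $N^{-1}\sum_iw_i\rho_i(z)$ equals $T$ plus the truncation of $z$ to $[-T,T]$. Its Gaussian mean is $T$. Hence
$$\frac1N\sum_iq_i(z)=z\qquad\text{for }|z|\le T. \tag{14}$$
Taking $z=T$ gives $\sum_it_{i2}=n_0+\sigma T\sqrt N$. By Hoeffding's inequality $p\le e^{-2\sigma^2T^2}$, so $Vp=o(1)$.

There are points $\xi_i,\xi_i'\in[\theta_{i-1},\theta_i]$ with $w_i=J_N/(\psi(\xi_i)+T^{-2})$ and $\pi_i=1-\Phi(\xi_i')$. The function $\psi$ is Lipschitz and $|\xi_i-\xi_i'|=O(T^2/N)$. So $\psi(\xi_i')\le\psi(\xi_i)+T^{-2}$ for large $N$, and
$$\mathbb Eq_i(Z)^2\le w_i^2\pi_i(1-\pi_i)=w_i^2\psi(\xi_i')^2\le J_N^2. \tag{15}$$

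*Evaluation.* Write $u=\alpha+\sigma z/\sqrt N$. In (13), take $u_i(u)=u$ when $|z|>T$. This region contributes $o(1)$ by (2). When $|z|\le T$, take $u_i(u)=\alpha+\sigma q_i(z)/\sqrt N$, which is allowed by (14).

For each such $z$, all users but at most one have $u_i\in\{t_{i1},t_{i2}\}$, where $\hat G_i=G$. For the remaining user, $\hat G_i(u_i)-G(u_i)=O(T^4/N)$. Expand $G(u_i)$ around $u$. The linear terms cancel, and
$$\sum_i\big[G(u_i)-G(u)\big]=\Big(\frac\kappa2+o(1)\Big)\frac1N\sum_i(q_i(z)-z)^2=\Big(\frac\kappa2+o(1)\Big)\Big(\frac1N\sum_iq_i(z)^2-z^2\Big).$$
This expression is nonnegative, so (2) lets us integrate it against $(1+o(1))\phi$. By (15), $\Delta\le\frac\kappa2(J^2-1)+o(1)$. Proposition 1(a) gives the upper bound.

### E.2 Lower bound

Fix $M$ and a nondecreasing Lipschitz function $\omega$ with $|\omega|\le K$. Constants in this section may depend on $\omega$. Let
$$\mathrm{err}_M(\omega)=\inf_{\mathcal X}\ \mathbb E\min_{x\in\mathcal X}\big(x-\omega(Z)\big)^2,$$
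where $\mathcal X$ ranges over nonempty sets of at most $M$ reals. We prove that, uniformly over all thresholds,
$$\Delta\ge\kappa\,\mathbb E[Z\omega(Z)]-\frac\kappa2\big(\mathbb E\omega(Z)^2-\mathrm{err}_M(\omega)\big)-\frac\kappa2-o(1). \tag{16}$$

*Step 1: a random price.* Put $I_i=\mathbf 1_{\{U_i\le\alpha\}}$ and $\delta=\sigma g'(\alpha)/\sqrt N$. Define
$$\zeta=\frac{n_0-\sum_iI_i}{\sigma\sqrt N},\qquad\zeta_i=\zeta+\frac{I_i}{\sigma\sqrt N},$$
$$\Lambda=g(\alpha)+\delta\omega(\zeta),\qquad\Lambda_i=g(\alpha)+\delta\omega(\zeta_i).$$
The variable $\Lambda_i$ is independent of $U_i$. With $h_i(\lambda)=\lambda I_i-(\lambda-Y_i)^+$, we have pointwise
$$\hat W\ge n_0\Lambda-\sum_i(\Lambda-Y_i)^+=\sigma\sqrt N\,\zeta\Lambda+\sum_ih_i(\Lambda). \tag{17}$$
We have $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=1$. So the first term on the right has expectation $\kappa\mathbb E[\zeta\omega(\zeta)]$, which tends to $\kappa\mathbb E[Z\omega(Z)]$ by the central limit theorem.

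*Step 2: removing a user's influence on the price.* If $I_i=0$, then $\Lambda=\Lambda_i$. If $I_i=1$, then $h_i(\lambda)=\min\{\lambda,Y_i\}$ and $|\Lambda-\Lambda_i|=O(1/N)$. Both prices are at least $g(\alpha)-\delta K$. Therefore
$$\mathbb Eh_i(\Lambda)\ge\mathbb Eh_i(\Lambda_i)-O(\beta_i/N),\qquad\beta_i=\Pr\big(U_i\le\alpha,\ Y_i>g(\alpha)-\delta K\big). \tag{18}$$

Let $\mathcal T_i=\{0,t_{i1},\dots,t_{iM}\}$. For a fixed $\lambda\le g(1)$, we have $\mathbb E(\lambda-Y_i)^+=\max_{t\in\mathcal T_i}(\lambda t-G(t))$. Since $\Lambda_i\le g(1)$ for large $N$, independence gives
$$\mathbb Eh_i(\Lambda_i)=G(\alpha)+\mathbb E\min_{t\in\mathcal T_i}\big[H(t)-\delta\omega(\zeta_i)(t-\alpha)\big], \tag{19}$$
with $H$ as in Appendix B.

*Step 3: a bound for each user.* We claim that, uniformly in $i$ and in the thresholds,
$$N\big(\mathbb Eh_i(\Lambda)-G(\alpha)\big)\ge-\frac\kappa2\big(\mathbb E\omega(Z)^2-\mathrm{err}_M(\omega)\big)-o(1). \tag{20}$$
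The main term on the right is nonpositive, as the choice $\mathcal X=\{0\}$ shows.

First suppose that every point of $\mathcal T_i$ is more than $N^{-1/3}$ from $\alpha$. Then every bracket in (19) is at least $cN^{-2/3}$. This exceeds the error in (18), so (20) holds.

Now suppose that some $t^*\in\mathcal T_i$ satisfies $|t^*-\alpha|\le N^{-1/3}$. If $U_i\le t^*$, the cell containing $U_i$ lies to the left of $t^*$, and its midpoint is at most $(U_i+t^*)/2$. Hence $Y_i\le g(t^*)-c(t^*-U_i)$. The event defining $\beta_i$ therefore forces $\alpha-O(N^{-1/3})\le U_i\le\alpha$, and so $\beta_i=O(N^{-1/3})$.

The bracket in (19) is $O(N^{-2/3})$ at $t^*$. It is at least $cN^{-1/2}$ whenever $|t-\alpha|>N^{-1/4}$. Thus only thresholds within $N^{-1/4}$ of $\alpha$ can attain the minimum, and there are at most $M$ of them. For such a threshold $t=\alpha+\sigma x/\sqrt N$, the bracket multiplied by $N$ is at least
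$$\kappa\Big[\frac{\gamma x^2}2-x\,\omega(\zeta_i)\Big]=\frac{\kappa}{2\gamma}\Big[\big(\gamma x-\omega(\zeta_i)\big)^2-\omega(\zeta_i)^2\Big],$$
where $\gamma=1-o(1)$ does not depend on $i$ or on the thresholds.

Truncating $\gamma x$ to $[-K,K]$ does not increase the right side. For sets $\mathcal X\subset[-K,K]$, the functions $y\mapsto\min_{x\in\mathcal X}(x-y)^2-y^2$ are uniformly bounded and uniformly Lipschitz on $[-K,K]$. The law of $\omega(\zeta_i)$ does not depend on $i$ and converges weakly to that of $\omega(Z)$. So the expectations of these functions converge uniformly in $\mathcal X$, and (20) follows.

Summing (20) over $i$ and using (17) and (3) proves (16).

*Step 4: choice of $\omega$.* The right side of (16) equals
$$\frac\kappa2\Big[\mathrm{err}_M(\omega)-\mathbb E\big(\omega(Z)-Z\big)^2\Big]-o(1).$$
For general $M$, let $\omega$ be the identity truncated to $[-K,K]$, and let $K\to\infty$. The bracket tends to the least mean squared error of an $M$-point quantizer of $Z$, which is positive. By Proposition 1(b), $\liminf L^{\rm p}_M>0$.

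For $M=2$ we use the dual function of [10],
$$\omega_\infty=\frac{J(2\Phi-1)}{2\psi}=-\frac{J\psi'}{\phi}.$$
It is smooth, odd, increasing and unbounded. Let $\omega$ be its truncation to $[-K,K]$. For $\theta\ge0$,
$$0\le\mathbb E\big[\omega(Z)\mathbf 1_{\{Z>\theta\}}\big]\le\mathbb E\big[\omega_\infty(Z)\mathbf 1_{\{Z>\theta\}}\big]=J\psi(\theta).$$
By oddness the same bounds hold for $\theta<0$.

A nearest-point quantizer of $\omega(Z)$ with two values splits the line at some $Z=\theta$. Its best values are the two conditional means. Since $\mathbb E\omega(Z)=0$,
$$\mathbb E\omega(Z)^2-\mathrm{err}_2(\omega)\le\sup_\theta\frac{\big(\mathbb E[\omega(Z)\mathbf 1_{\{Z>\theta\}}]\big)^2}{\psi(\theta)^2}\le J^2.$$
As $K\to\infty$, monotone convergence gives $\mathbb E[Z\omega(Z)]\to-J\int z\psi'(z)\,dz=J^2$. By (16) and Proposition 1(b),
$$\liminf_{N\to\infty}L^{\rm p}_2\ge\kappa J^2-\frac\kappa2J^2-\frac\kappa2=\frac\kappa2(J^2-1).$$
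This matches the upper bound of Section E.1. ∎
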